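# Almost linear elicitation of complexly structured preferences: Smoothed question complexity and its application to decision making under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansen, Blocher, Augustin and Schollmeyer (2022) proposed to elicit the cardinal part of a preference system from the time that ranking questions take. Their method saves questions only if reciprocal times are additive. We show that this assumption can be dropped at little cost. Suppose only that time is an unknown decreasing function of the utility difference. Take any graph of comparable pairs on $n$ consequences and any utility vector in $[0,1]^n$, perturbed by Gaussian noise of standard deviation $\sigma\le1$. Then a polynomial-time procedure that never errs recovers the whole preference system from $n^{1+o(1)}/\sigma$ questions in expectation. For complete preferences with independent standard Gaussian utilities, the optimal number of questions is $n\exp(\Theta(\sqrt{\log n}))$. The main tool is a rigidity theorem for the order of edge sums in sparse graphs. The same questions determine the full choice set of every decision problem. It also follows that Fredman's quadratic lower bound for sorting $X+Y$ does not survive smoothing.

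## 1 Introduction

A decision under uncertainty usually depends both on which consequences a person prefers and on how strong these preferences are. The *preference systems* of Jansen et al. (2018) record both kinds of information and allow consequences to be incomparable. However, on $n$ consequences such a system may contain of order $n^4$ statements. This raises a basic question: *How many simple questions does it take to learn a preference system?*

Jansen et al. (2022) approach it by *time elicitation*: a pair of consequences is presented, and a quick answer is read as a strong preference. Three properties are desirable for such a method.

- (A) It should assume only that stronger preferences are expressed faster.
- (B) It should return exactly the true system, whichever pairs are comparable.
- (C) It should ask about a small fraction of the pairs.

Their basic procedure presents all $\binom n2$ pairs and so gives up (C). Their efficient procedure gives up (A): it computes missing times from the identity $1/t_{ab}+1/t_{bc}=1/t_{ac}$, which the authors themselves regard as very strong. In the worst case this conflict cannot be avoided. The problem contains the sorting of all sums $x_i+y_j$, for which $\Theta(n^2)$ comparisons are necessary and sufficient (Fredman, 1976), and a timed question can be simulated by $O(\log n)$ comparisons.

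We show that the conflict disappears under a small random perturbation of the utilities, in the sense of smoothed analysis (Spielman and Teng, 2004). One procedure has properties (A) and (B) for all utilities. After a perturbation of size $\sigma$, it asks in expectation at most
$$\frac n\sigma\exp\bigl(C\sqrt{\log n\,\log\log n}\bigr)$$
questions, for every graph of comparable pairs (Theorem 1). For complete preferences the factor $\log\log n$ can be removed, and $n\exp(c\sqrt{\log n})$ questions are necessary (Theorem 2).

The recovery of utility from ordered differences goes back at least to Suppes and Winet (1955). For its connection with response times see Echenique and Saito (2017), Alós-Ferrer et al. (2021) and Kaufmann et al. (2025). Arias-Castro (2017) and Ellenberg and Jain (2019) study how accurately comparisons of distances locate a dense set of points. Generalized sorting (Kuszmaul and Narayanan, 2021; Daliri and Mackey, 2026) concerns the ordinal part alone.

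The closest result on the number of questions is that of Kane et al. (2018), who sort $X+Y$ with $O(n\log^2n)$ queries. Their queries compare *differences of preference strengths* and involve eight consequences, so consideration times cannot answer them under (A). Recent work on ordinary comparisons of sums concerns the running time, which is at least quadratic (Wang et al., 2026). We know of no earlier subquadratic bound on the number of such comparisons for smoothed inputs.

Our procedure follows the familiar rule of asking only what cannot be inferred (Cohn et al., 1994; Jamieson and Nowak, 2011). Its cost is linked to the facets of a cone by backwards analysis (Seidel, 1993). Bodini (2026) uses such a link for rankings by distance in fixed dimension. Our contribution is the count of these facets when the dimension is $n$ and the graph is arbitrary.

Section 2 gives an informal account and Section 3 fixes notation. Section 4 contains the procedure, the upper and lower bounds, and a discussion of the assumptions. Section 5 turns to decision making, Section 6 gives two examples, and Section 7 lists open questions.

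## 2 Summary for non-mathematical readers

A decision support system can go through the comparable pairs in random order while keeping a list of them, sorted by strength of preference. For each new pair it first checks whether the earlier answers already force its place in the list. Only if they do not is the user consulted, and the response times then serve to find the place.

Nothing is guessed, so the final list is correct. We prove that, for large problems, almost all places are forced. The reason is that two exchanges of nearly equal strength act like a measurement, and slightly more such measurements than there are consequences fix the utility scale very precisely. Utilities for which this fails exist, but they must be finely tuned.

## 3 Preliminaries

Let $A=\{1,\dots,n\}$. A preference system is a triple $\mathcal A=[A,R_1,R_2]$, where $R_1$ is a relation on $A$ and $R_2$ is a relation on $R_1$. A vector $u$ *represents* it if $(a,b)\in R_1$ implies $u_a\ge u_b$, and $((a,b),(c,d))\in R_2$ implies $u_a-u_b\ge u_c-u_d$, with equality exactly in the case of indifference. The set of representations in $[0,1]^n$ is $\mathcal U_{\mathcal A}$. The system is *consistent* if this set is nonempty.

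**Definition 1.** For a graph $G$ on $A$ and $u\in\mathbb R^n$, the system $\mathcal A(G,u)$ has $(a,b)\in R_1$ iff $a=b$, or $ab\in G$ and $u_a\ge u_b$. Its relation $R_2$ orders $R_1$ by the differences $u_a-u_b$.

Every consistent system in which $R_1$ is reflexive and $R_2$ is complete on $R_1$ has this form. This includes every consistent system satisfying Assumption 1 of Jansen et al. (2022).

An *exchange* is an ordered pair $f=(a,b)$ with $a\neq b$, and we put $f(u)=u_a-u_b$. A graph is identified with the set of both orientations of its edges.

**Definition 2.** Let $E$ be a set of exchanges, and let $u$ be *generic*, meaning that the numbers $f(u)$, $f\in E$, are distinct. The *cell* of $u$ is
$$\mathcal C(E,u)=\{y\in\mathbb R^n: f(y)\le h(y)\text{ for all }f,h\in E\text{ with }f(u)<h(u)\}.$$
Its number of facets is $F(E,u)$.

The cell is a full-dimensional cone. Each facet lies in a hyperplane $f=h$ with $f,h$ consecutive in the order given by $u$. A relative interior point of a facet lies on no other hyperplane $f'=h'$ with $f',h'\in E$, since the cell lies on one side of each.

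Throughout, $n$ is large, $\ell=\log n$, and $C,c$ denote positive absolute constants that may change from line to line. "With high probability" (whp) means with probability $1-O(n^{-K})$ for a constant $K$ as large as needed. Polynomially many such events may thus be intersected.

Besides the bounds of Chernoff and Hoeffding, we use the following standard facts.

- *Matrix Bernstein inequality* (Tropp, 2012, Theorem 1.6). Let $Z_j$ be independent centred matrices with at most $n$ rows and columns and $\|Z_j\|\le b$. Let $\sum\mathbb EZ_jZ_j^*$ and $\sum\mathbb EZ_j^*Z_j$ have norm at most $s^2$. Then $\mathbb P(\|\sum Z_j\|\ge t)\le2n\exp(-t^2/(2s^2+2bt/3))$.
- *Schur test and Riesz–Thorin theorem.* For a matrix $M$ between weighted $L^p$ spaces, $\|M\|_2^2\le\|M\|_\infty\|M^*\|_\infty$, and $\|M\|_p\le\|M\|_2^{2/p}\|M\|_\infty^{1-2/p}$ for $p\ge2$. Here $M^*$ is the weighted adjoint and $\|M\|_\infty$ is the largest absolute row sum.
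- *Cheeger's inequality.* The volume of a vertex set is the sum of its degrees. If every set $U$ with at most half the total volume has at least $\Phi\operatorname{vol}(U)$ outgoing edges, the random walk has spectral gap at least $\Phi^2/2$.

## 4 Elicitation without additive consideration times

### 4.1 The procedure

**Assumption 1.** The true system is $\mathcal A^*=\mathcal A(G,u)$, with $G$ known and $u$ unknown. Presenting $ab\in G$ reveals the sign of $u_a-u_b$ and the time $\phi(|u_a-u_b|)$, where $\phi$ is an unknown, positive, strictly decreasing function.

A procedure is *exact* if it returns $\mathcal A^*$ for all $u$ and $\phi$ and for all its own random choices.

**Algorithm 1.** Give the edges of $G$ independent uniform priorities in $[0,1]$ and process them in increasing order. Keep a list of the processed edges, oriented and sorted by strength, with ties recorded. For each new edge:

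1. Test by linear programming whether all vectors that reproduce the list give the edge the same orientation and position. If so, insert it there.
2. Otherwise, present the edge and locate it by binary search on the times, presenting listed edges as needed.

Let $G_\lambda$ contain each edge of $G$ independently with probability $\lambda$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 is exact and runs in polynomial time. For generic $u$:*

*i) its expected number of questions is at most $C\ell\bigl(1+\int_{n^{-2}}^1\mathbb EF(G_\lambda,u)\,d\lambda/\lambda\bigr)$;*

*ii) every exact procedure asks at least $F(G,u)$ questions.*

*Proof.* By induction, $u$ always reproduces the list, which gives exactness. Step 1 needs one feasibility test for each possible orientation and position.

i) A search costs $O(\ell)$ questions, and it occurs only if the new edge changes the cell. In any graph $G'$, at most $2F(G',u)$ edges change the cell when deleted: fix one defining pair for each facet, and observe that deleting any other edge leaves all facet inequalities in force. Given that an edge has priority $\lambda$, the edges processed up to and including it are distributed as $G_\lambda$ conditioned to contain it. Summed over all edges, the conditional probabilities of a search are therefore at most $2\,\mathbb EF(G_\lambda,u)/\lambda$. The expected number of edges with priority below $n^{-2}$ is less than one.

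ii) Suppose $k$ edges were presented. The vectors that give them the same orientations and order as $u$ form a cone defined by $k$ strict inequalities. With a suitable $\phi$, each of these vectors produces the same answers and times. By exactness, this cone is the interior of $\mathcal C(G,u)$. Hence $F(G,u)\le k$. $\square$

It remains to count facets. Only for this purpose do we make the following assumption.

**Assumption 2.** We have $u=\bar u+\sigma\xi$, where $\bar u\in[0,1]^n$ and $\sigma\in(0,1]$ are arbitrary and $\xi$ is a standard Gaussian vector. The graph does not depend on $\xi$.

### 4.2 Layers and concentration

We first split graphs into well-connected pieces. For $\kappa\in\{2,\ell^4\}$ put
$$\theta=c_0\kappa^{-2},\qquad p=\sqrt{\ell/\log(1/\theta)},\qquad D=\ell^3\theta^{-2p},\qquad \Lambda=2\theta^{-2}n^{2/p}.$$
The small constant $c_0$ is fixed in the proof of Proposition 2, and the constants $C$ up to that point do not depend on it. For large $n$ we have $p\ge4$. Moreover,
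$$D\Lambda=2\ell^3\theta^{-2}\exp\bigl(4\sqrt{\ell\log(1/\theta)}\bigr).\tag{1}$$

Let $H$ be a bipartite graph on a subset of $A$, with $m$ edges and positive degrees $d_v$. For a vector $e$ on its vertices and an edge $f=ij$, write $e_f=e_i+e_j$. Define
$$\|e\|_p^p=\sum_v\frac{d_v}{2m}|e_v|^p,\qquad (Se)_v=\frac1{d_v}\sum_{f\ni v}e_f,\qquad \mathcal K_H=\{e:e_f=0\text{ for all }f\in H\}.$$
Thus $S=I+P$, where $P$ is the random walk operator. Note that
$$\Bigl(\frac1m\sum_fe_f^2\Bigr)^{1/2}\le2\|e\|_p,\qquad\max_v|e_v|\le n^{2/p}\|e\|_p.\tag{2}$$

**Definition 3.** The graph $H$ is a *layer* if $m\ge8Dn$, all degrees are at least $m/(8n)$, and
$$\operatorname{dist}_p(e,\mathcal K_H)\le\kappa\|Se\|_p\quad\text{for all }e.\tag{3}$$

The first part of the next lemma is the usual expander decomposition (see Kannan et al., 2004).

**Lemma 1.** *i) For $\kappa=\ell^4$, every bipartite graph on a subset of $A$ is the edge-disjoint union of $O(\ell)$ layers and a remainder of $O(\ell Dn)$ edges.*

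*ii) For $\kappa=2$, the same holds whp for a graph obtained from vertex-disjoint complete bipartite graphs by keeping each edge independently with probability $\lambda$.*

*Proof.* i) Suppose there are $M\ge16Dn$ edges, and put $\Phi=c/\ell$. Repeat the following two operations as long as possible.

- Delete a vertex of degree below $M/(4n)$.
- If a set $U$ has at most half the volume of its component and fewer than $\Phi\operatorname{vol}(U)$ outgoing edges, delete these edges and charge $\Phi$ to every edge end in $U$.

An edge end is charged at most $\log_2(2M)$ times. So each kind of operation removes at most $M/4$ edges in total. The surviving graph has the size and degrees of a layer, and its components have spectral gap at least $\Phi^2/2$.

Changing signs on one side turns $S$ into $I-P$, and turns $\mathcal K_H$ into the vectors that are constant on components. Let $e$ have weighted mean zero on each component, and let $W=(I+P)/2$. For $k=\lceil C\ell^3\rceil$,
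$$\|W^ke\|_p\le n\|W^ke\|_2\le\tfrac12\|e\|_p.$$
Since $e-W^ke=\frac12\sum_{j<k}W^j(I-P)e$ and $\|W\|_p\le1$, we get $\|e\|_p\le k\|(I-P)e\|_p$. This proves (3). Now repeat the construction on the at most $M/2$ deleted edges.

ii) For a block with sides $X,Y$, put $\delta=\lambda\min(|X|,|Y|)$. Its expected number of edges is at most $\delta(|X|+|Y|)$. Whp the blocks with $\delta<D$ have $O(Dn)$ edges in total.

In each other block, whp all degrees are within a factor $2$ of their means. By the matrix Bernstein inequality, the biadjacency matrix is within $C\sqrt{\ell\lambda\max(|X|,|Y|)}$ of its mean, which has rank one. After normalization by the degrees, its second singular value is thus at most $C\sqrt{\ell/D}\le\theta^p$. Let $\Pi$ assign to each vertex the weighted average over the opposite side. Then $\|P-\Pi\|_2\le\theta^p$ and $\|P-\Pi\|_\infty\le2$, so $\|P-\Pi\|_p\le\frac14$.

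Modulo $\mathcal K_H$, we may assume that $e$ has the same mean $\mu$ on both sides of the block. Then $Se=e+\mu+(P-\Pi)e$ has mean $2\mu$. Hence $\|e\|_p\le\frac32\|Se\|_p+\frac14\|e\|_p$, which is (3) with $\kappa=2$. This inequality passes to disjoint unions.

Finally, group the blocks by dyadic ranges $\delta\in[\delta_0,2\delta_0)$. A group has at most $4\delta_0n$ edges and degrees at least $\delta_0/2$. So it is a layer or has fewer than $8Dn$ edges. $\square$

Call $x\in[0,1]^n$ *nearly uniform* if its coordinates are independent and have densities within $\theta^4$ of $1$.

**Lemma 2.** *Let $x$ be nearly uniform. Fix a bipartite graph $B$, a number $\epsilon\in[n^{-4},n^{-1}]$ and a layer $H$ with $m$ edges. Whp:*

*i) Every interval of length $\epsilon$ contains at most $C\ell^2(1+\epsilon|B|)$ of the sums $x_i+x_j$, $ij\in B$. The same holds for the differences.*

*ii) If $\varphi$ has total variation $V$, then the average of $\varphi(x_v)$ over the neighbours of any vertex of $H$ is $\int_0^1\varphi+O(\theta^4V)$. So is the degree-weighted average over either side of $H$.*

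*iii) Every open subinterval of $[\frac34,\frac54]$ of length $C\ell^2/m$ contains some $x_f$ with $f\in H$.*

*Proof.* i) Condition on the values on one side. Whp every interval of length $1/n$ contains $O(\ell)$ of them. The count for a fixed interval is then a sum of independent variables of size $O(\ell)$, one for each vertex on the other side, with mean at most $2\epsilon|B|$. Apply Chernoff's bound to a grid of intervals.

ii) All degrees are at least $D\ge\ell^3\theta^{-8}$. By Hoeffding's bound on a grid, the empirical distribution function of every neighbourhood is within $2\theta^4$ of the uniform one. Integration by parts gives the first claim. A degree-weighted average over one side is a convex combination of neighbourhood averages.

iii) Condition as in i). By ii), at least $m/3$ edges have their conditioned end in $[\frac14,\frac34]$. The count for a subinterval of $[\frac34,\frac54]$ of length $g\le1/n$ thus has mean at least $gm/6$, and it vanishes with probability at most $\exp(-cgm/\ell)$. Again use a grid. $\square$

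**Lemma 3.** *Let $M=\sum_jM_j$ be a sum of independent nonnegative matrices between weighted spaces on at most $n$ points. Suppose that all $M_j$ and $M_j^*$ have row sums $O(\ell^2/(\theta D))$, and that $\mathbb EM$ and $\mathbb EM^*$ have row sums $O(1/\theta)$. Then whp $\|M\|_\infty=O(1/\theta)$ and $\|M-\mathbb EM\|_p=O(\theta)$.*

*Proof.* The first claim is Chernoff's bound for each row. The matrices $\sum\mathbb EM_jM_j^*$ and $\sum\mathbb EM_j^*M_j$ are self-adjoint with row sums $O(\ell^2/(\theta^2D))$, and they dominate the corresponding variances. The Schur test and the matrix Bernstein inequality give
$$\|M-\mathbb EM\|_2\le C\theta^{-1}\sqrt{\ell^3/D}=C\theta^{p-1}.$$
Interpolate this with $\|M-\mathbb EM\|_\infty\le C\theta^{-1}$. $\square$

### 4.3 Rigidity of the order of strengths

The next proposition is the core of the paper. It says that comparisons between two layers determine all their edge values up to a common affine map. The error is almost as small as the $n$-th smallest gap between the values of the two layers.

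**Proposition 2.** *Let $H_1,H_2$ be vertex-disjoint layers with $m_1,m_2$ edges, let $x$ be nearly uniform, and put $\epsilon=8Dn/(m_1m_2)$. Whp the following holds. If a vector $z$ satisfies*
$$(z_f-z_h)(x_f-x_h)\ge0\qquad\text{for all }f\in H_1,\ h\in H_2,$$
*then there are $\alpha,\beta\in\mathbb R$ with $|z_f-\alpha x_f-\beta|\le|\alpha|\Lambda\epsilon$ for all $f\in H_1\cup H_2$.*

*Proof.* Let $X_i,Y_i$ be the sides of $H_i$. Let $\|e\|$ be the larger of the two $p$-norms of $e$, on $H_1$ and on $H_2$. For vertices $v$ of $H_1$ and $v'$ of $H_2$, Definition 3 gives
$$\epsilon m_2d_v\ge D,\qquad\epsilon m_1d_{v'}\ge D,\qquad\epsilon m_i\le1,\qquad n/m_i\le1/D.\tag{4}$$
We use Lemma 2 ii) for both layers. We use Lemma 2 i) for both layers and for all complete bipartite graphs between a neighbourhood in $H_1$ and a neighbourhood in $H_2$. Every claim below also holds with the two layers interchanged.

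Let $\rho(t)=\max(0,1-|t-1|)$ be the density of a sum of two uniform variables, and put $w=1/\max(\rho,\theta)$. This function has supremum and total variation $O(1/\theta)$. Apply Lemma 2 ii) first to one end of the edges and then to the other. This shows that the average of $w(x_f)$ over a layer is $\int w\rho+O(\theta^3)\le3$. Hence
$$\frac1{m_i}\sum_{f\in H_i}w(x_f)^2\le3/\theta.\tag{5}$$
For a vector $e$ and $s\in[0,1]$, define
$$\Psi_i(s)=\frac1{m_i}\sum_{f\in H_i}w(x_f)\,e_f\,\mathbf 1[s\le x_f\le s+1].$$
We write $\Psi_i(x)$ for the vector with entries $\Psi_i(x_v)$, and likewise for other functions.

*Step 1: Averages over near ties.* For a vertex $v$ of $H_1$, put
$$(U^\pm e)_v=\frac1{\epsilon m_2d_v}\sum w(x_h)\,e_f,\qquad(V^\pm e)_v=\frac1{\epsilon m_2d_v}\sum w(x_h)\,e_h.$$
Both sums run over the $f\ni v$ and $h\in H_2$ with $0<\pm(x_h-x_f)\le\epsilon$. We claim that whp $\|U^\pm\|_\infty=O(1/\theta)$ and, for all $e$,
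$$\|U^\pm e-Se\|_p+\|V^\pm e-\Psi_2(x)\|_p\le C\theta\|e\|.\tag{6}$$

For $U^\pm$, condition on all values outside $Y_2$. Splitting by the end $j\in Y_2$ of $h$ writes $U^\pm$ as a sum of independent self-adjoint matrices. The terms in row $v$ of the $j$-th matrix correspond to pairs of neighbours $a$ of $v$ and $b$ of $j$ with $x_a-x_b$ in an interval of length $\epsilon$. By Lemma 2 i) and (4), this row has sum at most
$$\frac{C\ell^2(1+\epsilon d_vd_j)}{\theta\epsilon m_2d_v}\le\frac{C\ell^2}{\theta D}.$$
This bound uses only conditioned values and holds for every value of $x_j$. Each term is present with conditional probability at most $2\epsilon$, so the row sums of the conditional mean are $O(1/\theta)$. Thus Lemma 3 applies.

The conditional mean maps $e$ to the vector with entries $d_v^{-1}\sum_{f\ni v}a_fe_f$. Here $a_f$ is the average of $w\hat\rho$ over an interval of length $\epsilon$ with endpoint $x_f$, and $\hat\rho$ is the average of the conditional densities of the $x_h$. By Lemma 2 ii), $\hat\rho=\rho+O(\theta^4)$. So $a_f=O(1)$ always, and $a_f=1+O(\theta^3)$ if $x_f\in[2\theta,2-2\theta]$. At each vertex, only a fraction $O(\theta)$ of the edges lies outside this range. The conditional mean therefore differs from $S$ by a self-adjoint matrix with absolute row sums $O(\theta)$. This proves the claims about $U^\pm$.

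For the rows of $V^\pm$ indexed by $X_1$, condition on all values outside $Y_1$ and split by the end $j\in Y_1$ of $f$. Row $v$ of the $j$-th matrix, and row $v'$ of its adjoint, have sums at most
$$\frac{C\ell^2(1+\epsilon m_2)}{\theta\epsilon m_2d_v}\qquad\text{and}\qquad\frac{C\ell^2(1+\epsilon d_jd_{v'})}{\theta\epsilon m_1d_{v'}}.$$
Both are $O(\ell^2/(\theta D))$ by (4). As before, the conditional mean and its adjoint have row sums $O(1/\theta)$, so Lemma 3 applies.

In row $v$, the conditional mean is $m_2^{-1}\sum_hw(x_h)e_h\chi_{vh}$ with $0\le\chi_{vh}\le2$. The coefficient $\chi_{vh}$ is within $\theta^4$ of $\mathbf 1[x_v\le x_h\le x_v+1]$, unless $x_h$ is within $\epsilon$ of $x_v$ or $x_v+1$. By Lemma 2 ii), the exceptions form a fraction $O(\theta^4)$ of $H_2$. By Cauchy–Schwarz and (2), the conditional mean differs from $\Psi_2(x_v)$ by $O(\theta^{-1}\theta^2\|e\|)$. The rows indexed by $Y_1$ are symmetric. This proves (6), and the rest of the proof is deterministic.

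*Step 2: An approximate equation.* Let $\mathcal K$ be spanned by $x$, the all-ones vector, $\mathcal K_{H_1}$ and $\mathcal K_{H_2}$. Subtract from $z$ a nearest point of $\mathcal K$ and call the result $e$. Then, for some $\alpha$ and $\beta$,
$$e_f=z_f-\alpha x_f-\beta\quad(f\in H_1\cup H_2),\qquad\nu:=\|e\|=\operatorname{dist}(e,\mathcal K).$$
If $0<\pm(x_h-x_f)\le\epsilon$, the hypothesis on $z$ gives $\pm(e_f-e_h)\le|\alpha|\epsilon$. Hence, coordinatewise,
$$(U^+-V^+)e\le C|\alpha|\epsilon/\theta,\qquad(U^--V^-)e\ge-C|\alpha|\epsilon/\theta.$$
By (6), both left-hand sides are within $C\theta\nu$ of $Se-\Psi_2(x)$ in $p$-norm. The first inequality thus bounds the positive part of this vector, and the second its negative part. We obtain on $H_1$
$$\|Se-\Psi_2(x)\|_p\le Cr,\qquad r:=\theta\nu+|\alpha|\epsilon/\theta.\tag{7}$$

*Step 3: Reduction to functions on $[0,1]$.* Put $\psi_i=\Psi_i-\frac12\int_0^1\Psi_i$. By (2) and (5), $\psi_i$ has supremum and total variation $O(\theta^{-1/2}\nu)$. Lemma 2 ii) gives, on $H_1$,
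$$S(\psi_2(x))=\psi_2(x)+\int_0^1\psi_2+O(\theta^3\nu)=\Psi_2(x)+O(\theta^3\nu).$$
With (7) and (3), this yields
$$\operatorname{dist}_p\bigl(e-\psi_2(x),\mathcal K_{H_1}\bigr)\le C\kappa r.\tag{8}$$
Let $R=\kappa\theta^{-1/2}r$. By (2), (5) and (8), replacing $e_{ij}$ by $\psi_2(x_i)+\psi_2(x_j)$ in the definition of $\Psi_1$ changes it by $O(R)$, uniformly in $s$.

Next we replace the resulting sum by an integral, using Lemma 2 ii) twice. For the term containing $\psi_2(x_i)$, average first over the neighbours $j$ of $i$ and then over $i$. The other term is symmetric. All functions involved have total variation $O(\theta^{-3/2}\nu)$, so the error is $O(\theta^{5/2}\nu)$. This gives
$$\Psi_1(s)=\int_s^{s+1}w\rho\,\bar\psi_2+O(R).$$
Here $\bar\psi(t)$ denotes the conditional mean of $\psi(a)+\psi(b)$ given $a+b=t$, for independent uniform $a,b$. Explicitly, for $0<s<1$,
$$\bar\psi(s)=\frac2s\int_0^s\psi,\qquad\bar\psi(1+s)=\frac2{1-s}\int_s^1\psi.$$
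On $[0,2]$ we have $0\le w\rho\le1$, and $w\rho=1$ outside a set of measure $2\theta$. Dropping this factor costs $O(\theta^{1/2}\nu)=O(R)$. Since $\int_0^1\int_s^{s+1}\bar\psi\,dt\,ds=2\int_0^1\psi$, we conclude that, in the supremum norm,
$$\psi_1=T\psi_2+O(R),\quad\psi_2=T\psi_1+O(R),\qquad(T\psi)(s):=\int_s^{s+1}\bar\psi-\int_0^1\psi.\tag{9}$$

*Step 4: Contraction.* The operator $T$ has norm at most $3$ and fixes every affine function. We have $(T\psi)'(s)=\bar\psi(1+s)-\bar\psi(s)$, which is at most $4\|\psi\|_\infty$ in absolute value. For Lipschitz $\psi$, integration by parts gives
$$(T\psi)'(s)=\int_0^12\min\Bigl(\frac ts,\frac{1-t}{1-s}\Bigr)\psi'(t)\,dt.$$
For every $s$, the kernel is a probability density in $t$. It dominates $2\min(t,1-t)$, which has mass $\frac12$. So $T$ at least halves the oscillation of the derivative. Consequently, $T^6$ multiplies the distance from the affine functions by at most $8\cdot2^{-5}=\frac14$.

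By (9), $\psi_1=T^6\psi_1+O(R)$. Thus $\psi_1$ is within $O(R)$ of an affine function, and by (9) $\psi_2$ is within $O(R)$ of the same function. Now (8) and its counterpart on $H_2$ show that
$$\nu=\operatorname{dist}(e,\mathcal K)\le C_1R=C_1\sqrt{c_0}\,\bigl(\nu+|\alpha|\epsilon\theta^{-2}\bigr)$$
for an absolute constant $C_1$. Choose $c_0$ with $C_1\sqrt{c_0}\le\frac12$. Then $\nu\le|\alpha|\epsilon\theta^{-2}$, and (2) gives $|e_f|\le|\alpha|\Lambda\epsilon$. $\square$

### 4.4 Almost linearly many questions suffice

**Proposition 3.** *Under Assumption 2, every fixed set $E$ of exchanges satisfies*
$$\mathbb EF(E,u)\le\frac n\sigma\exp\bigl(C\sqrt{\ell\log\ell}\bigr).$$
*If $E=G_\lambda$ for the complete graph $G$, then $\mathbb EF(E,u)\le\frac n\sigma\exp(C\sqrt\ell)$, uniformly in $\lambda$.*

*Proof.* Take $\kappa=\ell^4$ for the first claim and $\kappa=2$ for the second. Since $F\le n^2$, we may assume $\sigma\ge1/n$, and we may ignore the failure of events that hold whp. Put $\tau=c\sigma\theta^4/\ell$.

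For each facet choose a consecutive pair $(f,h)$ that defines it, with $f(u)<h(u)$. At most one of these pairs consists of the two orientations of one edge. The expected number with $h(u)-f(u)>\tau/10$ is $O(\ell/\tau)$. Call the remaining pairs *critical*.

Give the consequences independent uniform colours in $\{1,2,3,4\}$. Choose $\omega_1,\omega_2,\omega_3$ independently and uniformly in $[0,\tau)$, and put $\omega_4=\omega_1+\omega_2-\omega_3$. For $v$ of colour $i$, write
$$(-1)^{i+1}u_v=\omega_i+\tau(k_v+x_v),\qquad k_v\in\mathbb Z,\quad x_v\in[0,1).\tag{10}$$
Let $B_k$ consist of the exchanges $(a,b)\in E$ with colours $(1,2)$ and $k_a+k_b=k$. Define $B_k'$ likewise for the colours $(3,4)$. These are vertex-disjoint bipartite graphs, and
$$f(u)=\omega_1+\omega_2+\tau(k+x_f)\qquad\text{for }f\in B_k\cup B_k'.$$

Call a critical pair $(f,h)$ *caught* if, for some $k$, we have $f\in B_k$ and $x_f\in[0.9,1.1]$, and either $h\in B_k'$ or $h$ shares a consequence with $f$.

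Given $u$ and $E$, each critical pair is caught with probability at least $4^{-4}10^{-3}$. To see this, let $f=(a,b)$ and $h=(c,d)$ be disjoint. With that probability the colours are $1,2,3,4$ and $x_a,x_b,x_c\in[0.45,0.55]$. Then $|x_h-x_f|\le0.65$, while $0<h(u)-f(u)\le\tau/10$. This forces $k_a+k_b=k_c+k_d$. If the two exchanges overlap, the conditions on $a$ and $b$ alone suffice. It is therefore enough to count caught pairs.

Condition on the colours, the shifts and all $k_v$. Whp every $u_v$ is now confined to an interval of length $\tau$ within distance $\sigma\ell$ of $\bar u_v$. On this interval its log-density varies by at most $\tau\ell/\sigma=c\theta^4$. So $x$ is nearly uniform, and only $O(\ell/\tau)$ values of $k$ occur. Condition also on $E$, fix $k$, and decompose $B_k$ and $B_k'$ by Lemma 1.

*Case 1: $f$ or $h$ lies in a remainder.* An exchange belongs to at most two consecutive pairs. This gives $O(\ell Dn)$ pairs.

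*Case 2: $f$ lies in a layer $H_1$ of $B_k$, and $h$ in a layer $H_2$ of $B_k'$.* Let $y$ be a relative interior point of the facet. Define $z$ from $y$ by (10), with the same shifts and integers $k_v$ and no restriction on the range of $z_v$. Then $z$ satisfies the hypothesis of Proposition 2, and $z_f=z_h$.

We have $\alpha\ne0$, because otherwise $y$ would lie on all the distinct hyperplanes $f'=h$ with $f'\in H_1$. Hence $|x_f-x_h|\le2\Lambda\epsilon$. The expected number of pairs in $H_1\times H_2$ with this property is at most $8\Lambda\epsilon m_1m_2=64D\Lambda n$.

*Case 3: $f$ lies in a layer of $B_k$ with $m$ edges, and $h$ shares one consequence with $f$.* Since $h$ is the successor of $f$ and $x_f\in[0.9,1.1]$, Lemma 2 iii) gives $h(u)-f(u)\le C\tau\ell^2/m$. For each $f$ there are at most $4n$ candidates for $h$. Each involves a third utility, whose conditional density is at most $2/\tau$. So the expected number of such pairs is $O(n\ell^2)$ per layer.

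Altogether, each $k$ contributes $O(\ell^2D\Lambda n)$ caught pairs in expectation. Thus
$$\mathbb EF(E,u)\le C\ell^4\theta^{-4}D\Lambda\,n/\sigma,$$
and (1) gives both claims. $\square$

Propositions 1 and 3 together yield our main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every graph $G$, Algorithm 1 returns $\mathcal A^*$ and asks in expectation at most*
$$\frac n\sigma\exp\bigl(C\sqrt{\log n\,\log\log n}\bigr)$$
*questions. If $G$ is complete, it asks in expectation at most $\frac n\sigma\exp(C\sqrt{\log n})$. It uses no knowledge of $\bar u$, $\sigma$ or $\phi$.* $\square$

### 4.5 A lower bound for complete preferences

One might expect the factor $\exp(C\sqrt{\log n})$ to be an artefact of the interpolation in Lemma 3. We now show that it is necessary. The proof uses vectors that decay geometrically along a tree, an idea found in the study of sparse random matrices by Guruswami et al. (2022).

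**Theorem 2.** *Let $G$ be complete and let $u$ be standard Gaussian. Every exact procedure asks at least $n\exp(c\sqrt{\log n})$ questions in expectation. The optimal expected number is therefore $n\exp(\Theta(\sqrt{\log n}))$.*

*Proof.* By Proposition 1 ii), it suffices to bound $\mathbb EF(G,u)$ from below. Let $\mathcal Q$ contain one linear form for each hyperplane $f=h$. We take these forms to be of the types $y_a+y_b-y_c-y_d$, $y_a+y_b-2y_c$ and $y_a-y_b$, with distinct indices. Call the first type *regular*.

Put $L=\exp(c_1\sqrt\ell)$ for a small constant $c_1$, and put $\epsilon=L/n^3$ and $r=\lceil4\log L\rceil$. A form $q\in\mathcal Q$ is *small* if $|q(u)|\le\epsilon$. The expected number of small regular forms is at least $cLn$. We show that most of them define facets.

A *tree* with root $q_0$ is a sequence $q_0,q_1,\dots$ of regular forms in which each later form has exactly one index that occurs in earlier ones. Among any two or more members of a tree, at least two have three indices that occur in none of the others. So a combination with two or more nonzero coefficients involves at least six indices. It follows that a tree, together with any one further form of $\mathcal Q$, is linearly independent.

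Linearly independent integer forms have Gram determinant at least $1$. Bounding their joint Gaussian density gives
$$\mathbb P\bigl(|q_j(u)|\le\epsilon_j\text{ for all }j\bigr)\le\prod_j\epsilon_j.\tag{11}$$

Call a small regular form $q_0$ *spoiled* in either of the following situations.

- (a) It is the root of a tree of at most $2r+1$ small forms, and some further small form has at least one index in this tree and at most two outside it.
- (b) It is the root of a tree $q_0,\dots,q_r$ in which $q_j$ meets $q_{j-1}$ and $|q_j(u)|\le3^{1-j}\epsilon$ for all $j\ge1$.

By (11), the expected number of roots of type (a) is at most
$$n^4\epsilon\sum_{k\le2r}(Crn^3\epsilon)^k\,Cr^4n^2\epsilon\le Ln\cdot\frac{(CrL)^{2r+5}}n=o(Ln),$$
provided $c_1$ is small enough. The expected number of type (b) is at most
$$n^4\epsilon\prod_{j=1}^r\bigl(Cn^33^{1-j}\epsilon\bigr)=Ln\bigl(CL\,3^{-(r-1)/2}\bigr)^r=o(Ln).$$

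Now let $q_0$ be small, regular and not spoiled. We grow a tree and a vector $e$. Give the four indices of $q_0$ depth $0$ and entries $\pm q_0(u)/4$, with signs chosen so that $q_0(u+e)=0$. Whenever a form $q$ outside the tree contains an index $v$ of depth $j$ and satisfies $|q(u)|\le3^{-j}\epsilon$, attach it. Give its other three indices depth $j+1$ and entries $\pm e_v/3$, with signs chosen so that $q(e)=0$.

This is well defined. As long as all depths are at most $r$, a small form outside the tree that meets the tree is regular and meets it in exactly one index. Otherwise the root and the paths to one or two of its indices would give situation (a). Depth $r$ is never reached, since that would give (b). When the process stops, set all remaining entries of $e$ to zero.

An index of depth $j$ has $|e_v|\le3^{-j}\epsilon/4$. Consider any $q\in\mathcal Q$ other than $q_0$.

- If $q$ belongs to the tree or is disjoint from it, then $q(e)=0$.
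- If $q$ is not small, then $|q(e)|\le\epsilon<|q(u)|$.
- Otherwise $q$ is regular and meets the tree in one index, of depth $j$ say. As it was not attached, $|q(e)|\le3^{-j}\epsilon<|q(u)|$.

So $u+e$ lies on the hyperplane $q_0=0$, and strictly on the same side as $u$ of every other hyperplane. Hence $q_0$ defines a facet, and $\mathbb EF(G,u)\ge(c-o(1))Ln$. The matching upper bound is Theorem 1 with $\bar u=0$ and $\sigma=1$. $\square$

With additive reciprocal times, the $n-1$ questions along a spanning tree determine a complete system. In this model, the price of dropping additivity is therefore a factor $\exp(\Theta(\sqrt{\log n}))$. It exceeds every power of $\log n$ and is smaller than every positive power of $n$.

### 4.6 Discussion of the assumptions

Assumption 2 affects only the length of the interview. If it fails, Algorithm 1 still returns the true system.

Times are used only to compare two strengths, and we assume that these comparisons are free of error. Where times are unreliable, one may ask directly which of two exchanges is more desirable. This is the label elicitation of Jansen et al. (2022), with two labels and restricted to two pairs. Theorem 1 holds for such questions as well.

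Some knowledge of $G$ is indispensable, since all pairs must be presented to verify that an unknown graph is empty. If the ordinal part is a partial order of width at most $w$, it can first be learned with $O(n(w+\log n))$ questions (Daskalakis et al., 2011). Definition 1 itself, like the original definition of a preference system, does not require transitivity. Example 1 shows how a prescribed partial order fits the model.

## 5 Applying the procedure to decision making

Let $\mathcal G$ be a finite set of acts, each mapping states of nature to $A$, and let $\mathcal M$ be a set of probabilities on the states. An act $Y\in\mathcal G$ is *$\mathcal A|\mathcal M$-dominant* if $\mathbb E_\pi(y\circ Y)\ge\mathbb E_\pi(y\circ X)$ for all $X\in\mathcal G$, $y\in\mathcal U_{\mathcal A}$ and $\pi\in\mathcal M$.

Jansen et al. (2022, Proposition 6) show that an act that is dominant for an elicited sub-system is also dominant for the true system. They point out that stopping early may miss other dominant acts. Algorithm 1 misses none.

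**Corollary 1.** *Let $\mathcal A$ be the sub-system of $\mathcal A^*$ on the pairs that Algorithm 1 presents. Then $\mathcal U_{\mathcal A}=\mathcal U_{\mathcal A^*}$. In particular, the two systems have the same dominant acts for all $\mathcal G$ and $\mathcal M$. Under Assumption 2, the expected number of presented pairs is at most $n^{1+o(1)}/\sigma$.*

*Proof.* Let $y\in\mathcal U_{\mathcal A}$. Each insertion is implied by the previous list together with orientations and comparisons of presented pairs. By induction, $y$ reproduces the final list, so $y\in\mathcal U_{\mathcal A^*}$. The converse inclusion is clear, and the count is Theorem 1. $\square$

## 6 Two examples

**Example 1 (a prescribed partial order).** Fix a partial order on $A$ with comparability graph $G$. Let $\bar u\in[0,1]^n$ be any utility with $\bar u_a-\bar u_b\ge\delta$ whenever $a$ is above $b$. If chains have at most $k$ elements, such utilities exist for $\delta=1/k$. Take $\sigma=\delta/\ell$. Then whp the perturbation reverses no comparison, so the ordinal part of $\mathcal A^*$ is the given order. By Theorem 1, $n^{1+o(1)}/\delta$ questions suffice in expectation.

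For instance, the $n=2^k$ bundles of $k$ goods, ordered by inclusion, have about $n^{\log_23}$ comparable pairs. All these exchanges are ranked after $n^{1+o(1)}$ questions in expectation.

**Example 2 (sorting $X+Y$).** Let $x$ and $y$ be arbitrary vectors in $[0,1]^n$, perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. Let $E$ be any fixed set of index pairs. For $u=(x,1-y)$, the numbers $x_i+y_j-1$ with $(i,j)\in E$ are values of exchanges.

Run Algorithm 1 on the list of these sums, omitting the orientations. The proof of Proposition 1 i) is unchanged, and Proposition 3 covers arbitrary sets of exchanges. So the sums are sorted without error by $n^{1+o(1)}/\sigma$ expected comparisons of the form "$x_i+y_j<x_k+y_l$?". This is the model of Fredman's lower bound. Our bound is subquadratic whenever $\sigma\ge n^{-1+\gamma}$ for a fixed $\gamma>0$.

## 7 Summary and outlook

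For smoothed utilities, monotone consideration times suffice to elicit a whole preference system exactly from almost linearly many questions, whichever pairs are comparable. For complete preferences with Gaussian utilities, we determined the optimal number up to the constant in the exponent. The results are asymptotic, and our constants give no useful guarantee for small $n$. Several questions remain open.

- *General graphs.* Can the factor $\log\log n$ in Theorem 1 always be removed? It enters only through the constant $\kappa$ in (3).
- *Small perturbations.* We do not know whether the factor $1/\sigma$ is optimal. It matters for partial orders with long chains, where a perturbation that preserves the order must be small.
- *Incomplete cardinal parts.* Our argument uses a single utility vector. Systems whose exchanges are ordered by the unanimous verdict of several utilities are not covered.
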